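# On the approximation threshold of the minimum height decision tree problem under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ objects can be identified by a tree of binary tests of height at most $h$, where $\log_2 n\le h\le n^{1-\gamma}$ for a fixed $\gamma>0$. We show that the greedy strategy finds a tree of height at most $(1+o(1))(h-\frac12\log_2 n)\ln(n/h)$. For every efficiently computable $h=h(n)$ in this range, we show that no polynomial time algorithm improves the leading constant, unless 3SAT with $N$ clauses can be solved in time $O(2^{N^{1-\sigma}})$ for some $\sigma>0$. In particular, under this hypothesis the best approximation ratio on instances that have a perfectly balanced tree is asymptotically $\frac12\ln n$.

*Keywords:* Decision trees; Hardness of approximation; Set covering; Greedy algorithms

## 1. Introduction

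An instance of the decision tree problem (DTP) consists of $n$ objects and $m$ tests. A test is a subset of the objects, which it *accepts*, and any two objects are separated by some test. A decision tree has a test at each internal node. It sends accepted objects to the left and the others to the right, and distinct objects must reach distinct leaves. The goal is a tree of minimum height, and we denote this height by $\mathrm{OPT}$. Throughout, $\log$ has base 2.

For example, four objects with the tests $\{o_1,o_2\}$ and $\{o_1,o_3\}$ have $\mathrm{OPT}=2$, whereas singleton tests give $\mathrm{OPT}=3$. We always have $\mathrm{OPT}\ge\log n$, and equality means that a perfectly balanced tree exists.

Constructing optimal decision trees is NP-hard [11]. The greedy strategy, which always applies a test that divides the remaining objects most evenly, has ratio $\ln n$ [1,15]. Laber and Nogueira [12] ruled out ratio $o(\log n)$ unless $\mathrm P=\mathrm{NP}$. As Bshouty and Makhoul [3] observe, their reduction and the set covering bound of Dinur and Steurer [5] also rule out $(1-\varepsilon)\ln n$.

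These lower bounds leave out the instances that have shallow trees. Exhaustive search finds a tree of height at most $h$, if there is one, in time $(2m)^h\,\mathrm{poly}(n,m)$. Thus NP-hardness cannot extend to $h=n^{o(1)}$ unless NP has $2^{N^{o(1)}}$ time algorithms on inputs of length $N$. The closest results that we know for small optima concern set covering. Guruswami and Ren [10], and independently Lin and Zheng [13], obtain a hardness factor of order $\log n/\log\log n$, assuming $\mathrm{FPT}\ne\mathrm W[1]$.

We use a different assumption, the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [18]: for no $\sigma>0$ can 3SAT with $N$ clauses be decided in time $O(2^{N^{1-\sigma}})$. It has been proposed as the replacement for the stronger, recently refuted, Exponential Time Hypothesis [14]. Define
$$\Phi(n,h)=\Big(h-\tfrac12\log n\Big)\ln\frac nh .$$
Let $h=h(n)$ be efficiently computable, with $\log n\le h\le n^{1-\gamma}$. Theorem 1 states that, on instances with $\mathrm{OPT}\le h$, the greedy strategy attains height $(1+o(1))\Phi$, and that under SH no polynomial time algorithm attains $(1-\varepsilon)\Phi$. Some cases are listed below.

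| Bound $h$ on the optimum | Asymptotic threshold $\Phi/h$ | Assumption |
|---|---|---|
| $\lceil\log n\rceil$ | $\frac12\ln n$ | SH |
| $\lceil c\log n\rceil$, $c\ge1$ | $(1-\frac1{2c})\ln n$ | SH |
| $\omega(\log n)$ and $n^{o(1)}$ | $\ln n$ | SH |
| $\lceil n^c\rceil$, $0<c<1$ | $(1-c)\ln n$ | $\mathrm P\neq\mathrm{NP}$ |

The last row is a routine extension of the bounds in [3,12], and it implies them. The main contribution is the other three rows. They rest on a sharper analysis of the greedy strategy, a reduction that combines set covering instances of geometrically decreasing sizes, and a sharp hardness result under SH for set covering with optimum $O(\sqrt{\log n})$.

## 2. The greedy strategy

Assume that $\mathrm{OPT}\le h$ and $2\le h\le n$. For a set $S$ of objects, let $\mu(S)$ be the maximum, over all tests, of the size of the smaller part into which the test divides $S$. The next fact is the usual majority argument (see [3]), stopped before it reaches a leaf.

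**Fact 1.** *For every integer $0\le i<h$, we have $\mu(S)\ge(|S|-2^i)/(h-i)$.*

*Proof.* Walk down an optimal tree for $h-i$ steps, or until a leaf is reached. At each node, take an answer given by at least half of the objects of $S$. Each step discards at most $\mu(S)$ objects of $S$, and at most $2^i$ objects reach the final node. □

**Lemma 1.** *The greedy tree has height at most*
$$\frac h{h-1}\Big(h+1-\frac12\log\frac nh\Big)\ln\frac nh+h .$$

*Proof.* Let $\Psi(y)=(h+1)y-y^2/(2\ln2)$. For $y\le\ln(n/h)$, the derivative $\Psi'(y)=h+1-y/\ln 2$ is positive and decreasing.

Consider a node of the greedy tree whose set $S$ has at least $h$ objects, and put $y=\ln(|S|/h)$. Fact 1 with $i=\lfloor\log(|S|/h)\rfloor$ gives
$$\frac{\mu(S)}{|S|}\ge\frac{1-1/h}{\Psi'(y)}.$$
Each child has at most $|S|-\mu(S)$ objects. Passing to a child therefore decreases $y$ by at least $\mu(S)/|S|$, and so decreases $\Psi(y)$ by at least $1-1/h$.

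Since $\Psi(y)\ge0$ at such nodes, a path contains at most $1+\frac h{h-1}\Psi(\ln(n/h))$ of them. It contains at most $h-2$ other internal nodes, because the sizes of the sets strictly decrease. □

## 3. The reduction from set covering

In the set covering problem (SCP), we are given a universe and a family of its subsets, and we seek a smallest subfamily whose union is the universe. As in [12], we place several SCP instances along the rightmost path of a tree. We add filler objects so that this path can be part of a perfectly balanced tree.

Let $I_1,\dots,I_z$ be SCP instances with disjoint nonempty universes $U_1,\dots,U_z$, in which every element lies in some set. Let $U=\bigcup_j U_j$. Let $K_1,\dots,K_z$ be positive integers, and put $P_j=K_1+\dots+K_j$. Suppose that the integers $n,h$ satisfy
$$|U|\le n\le2^h,\qquad \sum_{i\ge j}|U_i|\le2^{h-P_j}\quad(1\le j\le z).\tag{1}$$

The objects $o_1,\dots,o_n$ are the elements of $U$, followed by a set $Z$ of $n-|U|$ fillers. For every set $C$ of every instance, and every $1\le p\le n$, there is a test
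$$[C,p]=(C\cup Z)\cap\{o_1,\dots,o_p\}.$$
For a suitable $C$, this test separates $o_p$ from all later objects. Hence we have a valid DTP instance. Binary search on $p$ gives the following fact.

**Fact 2.** *A subset of $C\cup Z$ with at most $2^i$ objects can be identified by a tree of height at most $i$.*

**Lemma 2.** *(i) If every $I_j$ has a cover of size at most $K_j$, then $\mathrm{OPT}\le h$.*

*(ii) From a decision tree of height $h^*$, one can compute covers of $I_1,\dots,I_z$ of total size at most $h^*+1$.*

*Proof.* (i) List the covers in order as $C_1,\dots,C_{P_z}$, repeating sets so that the $j$th cover has exactly $K_j$ entries. We build the rightmost path so that the set $R_t$ of objects remaining after $t$ tests has size at most $2^{h-t}$ and is disjoint from $C_1\cup\dots\cup C_t$. This holds for $t=0$.

Let $P_{j-1}<t\le P_j$, where $P_0=0$. The set $R_{t-1}\cap U$ lies in $\bigcup_{i\ge j}U_i$, so by (1) it has at most $2^{h-t}$ objects. Choose the largest $p\in\{|U|,\dots,n\}$ such that $[C_t,p]$ accepts at most $2^{h-t}$ objects of $R_{t-1}$. Such a $p$ exists, since $p=|U|$ qualifies.

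If $p<n$, the test accepts exactly $2^{h-t}$ of these objects. If $p=n$, it rejects only objects of $U$. In both cases $|R_t|\le2^{h-t}$, and $R_t$ is disjoint from $C_t$. By Fact 2, the accepted objects need at most $h-t$ further tests. Fact 2 also applies to the final set $R_{P_z}\subseteq Z$.

(ii) At most one object is rejected by all tests of the rightmost path. The sets $C$ underlying these tests therefore cover all but at most one element of $U$. One more set completes the covers. □

## 4. Set covering with a small optimum

When $h=\log n$, Lemma 2 requires hard SCP instances whose covers have far fewer than $\log n$ sets. We obtain them from the following form of the PCP theorem.

**Theorem A** (Ben-Sasson and Sudan [2], Dinur [4]). *There are a constant $0<\eta<1$ and a polynomial time map from 3CNF formulas with $N$ clauses to 3CNF formulas with $N(\log N)^{O(1)}$ clauses, with the following properties. Satisfiable formulas remain satisfiable. Unsatisfiable formulas become* far, *meaning that every assignment violates at least an $\eta$ fraction of the clauses.*

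Thus, under SH, for no $\sigma>0$ can satisfiable formulas with $N$ clauses be distinguished from far ones in time $2^{O(N^{1-\sigma})}$. See also [14, Section 5].

Our sets will be local views of two polynomials that encode an assignment. Most views are handled by partition systems, as in Feige [9]. The exceptional views are handled by an idea of Guruswami and Ren [10]: hash the values and enumerate the unsatisfiable hashed instances. This enumeration is expensive, so the main task is to show that few exceptions need to be recorded.

### 4.1. Two tools

The first tool is a variant of the finite field Kakeya bound. Its proof uses the polynomial method of Dvir [6], applied to curves as in [7], and a random projection as in [8].

**Lemma 3.** *Let $\mathbb F$ be a field with $q$ elements, and let $d,D,\Delta,\kappa$ be positive integers with $\kappa\le q/2$. Let $\Gamma\subseteq\mathbb F\times\mathbb F^D$ satisfy $|\Gamma|<\binom{\kappa+d+1}{d+1}$. Consider the polynomial maps $\alpha:\mathbb F\to\mathbb F^D$ of degree at most $\Delta$ such that $(t,\alpha(t))\in\Gamma$ for more than $\kappa\Delta$ values of $t$. Then the set $S$ of their coefficients of $t^\Delta$ has at most $2\kappa q^{d-1}$ members.*

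*Proof.* For a uniformly random linear map $\pi:\mathbb F^D\to\mathbb F^d$, the expected number of pairs $(y,y')\in S^2$ with $\pi y=\pi y'$ is at most $|S|+|S|^2/q^d$. By the Cauchy–Schwarz inequality, we can fix $\pi$ with
$$|\pi(S)|\ge\frac{|S|}{1+|S|/q^d}.$$

By counting coefficients, there is a nonzero polynomial $Q(t,x_1,\dots,x_d)$ of degree at most $\kappa$ that vanishes at $(t,\pi a)$ for every $(t,a)\in\Gamma$. For each map $\alpha$ in the statement, $Q(t,\pi\alpha(t))$ has degree at most $\kappa\Delta$ and more than $\kappa\Delta$ roots. So it is the zero polynomial.

Give weight 1 to $t$ and weight $\Delta$ to each $x_i$. Let $Q^*$ be the sum of the terms of $Q$ of maximum weight, say $j$. If $y$ is the coefficient of $t^\Delta$ in $\alpha$, then the coefficient of $t^j$ in $Q(t,\pi\alpha(t))$ is $Q^*(1,\pi y)$. Hence $Q^*(1,x)$ vanishes on $\pi(S)$.

Distinct monomials of equal weight have distinct $x$-parts, so $Q^*(1,x)$ is a nonzero polynomial of degree at most $\kappa$. The Schwartz–Zippel lemma gives $|\pi(S)|\le\kappa q^{d-1}$. Therefore $|S|(1-\kappa/q)\le\kappa q^{d-1}$. □

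The second tool is an explicit partition system, built by the splitting method of Naor, Schulman and Srinivasan [17]. Fix $0<\delta<1$, and write $[M]=\{1,\dots,M\}$. Call $\Pi\subseteq X\times[M]$ *thin* if each $x\in X$ occurs in at most $\delta M$ of its pairs. A function $g:X\to[M]$ *avoids* $\Pi$ if $(x,g(x))\notin\Pi$ for all $x$.

**Lemma 4.** *Let $\ell$ be large, $M\le\ell^{1/4}$ and $|X|\le\ell^{14}$. In time $2^{O(\ell)}$ one can construct a family $\mathcal F$ of at most $\exp\big(\frac{1+\delta}{1-\delta}\ell+o(\ell)\big)$ functions such that every thin $\Pi$ with $|\Pi|\le(1+\delta)M\ell$ is avoided by a member of $\mathcal F$.*

*Proof.* Call a thin set *small* if it has at most $M(\sqrt\ell+1)$ pairs. The number of small sets is at most $(|X|M+1)^{M(\sqrt\ell+1)}=\exp(o(\ell))$.

We have $1-x\ge\exp(-x/(1-\delta))$ for $0\le x\le\delta$. Hence a uniformly random function avoids a given small set with probability at least
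$$\rho=\exp\big(-(\sqrt\ell+1)/(1-\delta)\big).$$
By the method of conditional expectations, repeatedly choose a function that avoids at least a $\rho$ fraction of the small sets not yet avoided. In time $\exp(o(\ell))$, this gives a family $\mathcal F_0$ of at most $\ell/\rho$ functions such that each small set is avoided by one of them.

Order $X$, and let $J=\lfloor(1+\delta)\sqrt\ell\rfloor+1$. Let $\mathcal F$ consist of all functions obtained by cutting $X$ into $J$ intervals, possibly empty, and using a member of $\mathcal F_0$ on each interval. Then $|\mathcal F|\le((|X|+1)\ell/\rho)^J$, which is within the stated bound.

Given $\Pi$, scan $X$ and close an interval as soon as it carries at least $M\sqrt\ell$ pairs of $\Pi$. This gives at most $J$ intervals, and the part of $\Pi$ on each of them is small. So some member of $\mathcal F$ avoids $\Pi$. □

### 4.2. The construction

Fix $0<\varepsilon<1$ and put $\delta=\varepsilon/4$. Choose a positive multiple $s$ of 3 with $(1-\eta/4)^{s/3}\le\delta$, and set
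$$b=2s^2+1,\qquad d=6b,\qquad \sigma=\frac1{100\,s\,d(d+1)}.$$
These numbers depend only on $\varepsilon$, as do the constants hidden in the asymptotic notation of this section.

The input is a 3CNF formula with $N$ clauses, where $N$ is sufficiently large, and an integer $\ell$ with $\sqrt N\le\ell\le N$. Choose a prime $q\in[\ell^{1/d},2\ell^{1/d}]$, and put
$$\mathbb F=\mathbb F_q,\qquad \tau=q^{1/(16(d+1))},\qquad k=\lceil N^{3\sigma}\rceil .$$

**Constraints.** Divide the variables into $k$ *blocks* of size at most $\lceil3N/k\rceil$. Assign to each clause a triple of blocks that contains its variables. Cut the clauses of each triple into *chunks* of $\lceil N/k^3\rceil$ clauses, with at most one smaller chunk per triple. There are at most $2k^3$ chunks. If the formula is far, every assignment violates a clause in at least $\eta k^3/2$ chunks, which is at least an $\eta/4$ fraction of them.

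A *constraint* is a sequence of $s/3$ chunks, and it is satisfied when all their clauses are. Number the constraints $c=1,\dots,M$, so that $M\le(2k^3)^{s/3}$. Constraint $c$ depends on a set $V_c$ of at most $s$ blocks. The choice of $s$ gives the next fact.

**Fact 3.** *If the formula is far, no assignment satisfies more than $\delta M$ constraints.*

Let $D=s\lceil3N/k\rceil$. By padding with zeros, we regard an assignment $r$ to the blocks of $V_c$, and also its part $r_i$ on a block $i$, as vectors in $\mathbb F^D$.

**Encoding.** Let $\omega=\lceil(2k^3)^{1/(6s)}\rceil$ and $\Delta=(b-1)\omega$. The numbers $k,M,\Delta$ are $O(N^{3\sigma s})$, while $\tau\ge N^{1/(32d(d+1))}$. Also $\Delta=O(k^{1/(2s)})$. Hence
$$k,M,\Delta\le\tau<q,\qquad(\Delta+1)^s=O(\sqrt k).\tag{2}$$
List the points of $\{1\}\times\{0,\dots,\omega-1\}^{b-1}\subseteq\mathbb F^b$ as $w_1,w_2,\dots$. There are at least $\max\{k,M\}$ of them.

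**Fact 4.** *For any values $y_j\in\mathbb F^D$, there is a polynomial map $A:\mathbb F^b\to\mathbb F^D$ of degree at most $\Delta$ such that, for all $u$ and $j$, the coefficient of $t^\Delta$ in $A(u+tw_j)$ is $y_j$.*

*Proof.* Interpolate the values on the grid $\{0,\dots,\omega-1\}^{b-1}$ with individual degrees below $\omega$. Homogenize to degree $\Delta$, using the first coordinate. The coefficient in question is then $A(w_j)=y_j$. □

**Sets.** For each constraint $c$, fix an $s$-dimensional linear subspace $E_c\subseteq\mathbb F^b$ that contains $w_i$ for all $i\in V_c$. A *slot* is a triple $(c,\lambda,W)$, where $\lambda$ is a line of direction $w_c$ and $W$ is a coset of $E_c$. The number of slots is
$$K=Mq^{b-1}q^{b-s}\le q^{2b+1}\le\sqrt\ell .$$

A *label* $f$ of the slot $(c,\lambda,W)$ consists of:

- an assignment $r=r^f$ to the blocks of $V_c$ that satisfies $c$;
- a polynomial map $\alpha_f:\lambda\to\mathbb F^D$ of degree at most $\Delta$ such that, for all $u\in\lambda$, the coefficient of $t^\Delta$ in $\alpha_f(u+tw_c)$ is $r$;
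- a polynomial map $\beta_f:W\to\mathbb F^D$ of degree at most $\Delta$ such that, for all $v\in W$ and $i\in V_c$, the coefficient of $t^\Delta$ in $\beta_f(v+tw_i)$ is $r_i$.

We write $c(f)=c$. The SCP instance has one set for each label of each slot. By (2), the number of sets is at most
$$Kq^{3D(\Delta+1)^s}=2^{O(N\log N/\sqrt k)}\le2^{N^{1-\sigma}}.$$

A *probe* is a pair $(u,v)\in\mathbb F^b\times\mathbb F^b$. It *meets* the $M$ slots $(c,\,u+\mathbb Fw_c,\,v+E_c)$, one for each constraint.

**Elements.** Let $H=\{0,\dots,\ell^7-1\}$. Identify $\mathbb F^D$ with the integers from $0$ to $q^D-1$. For each prime $p\le\ell^7$, reduction modulo $p$ is a *hash function* $\varphi:\mathbb F^D\to H$.

**Fact 5.** *For every set of at most $\ell^2$ vectors, some hash function is injective on that set.*

*Proof.* There are at most $\ell^4$ nonzero differences. Each has at most $\log q^D\le N\le\ell^2$ prime factors, and there are more than $\ell^6$ primes up to $\ell^7$. □

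A *template* consists of sets $\hat G\subseteq H$ and $\hat Y_c\subseteq H^{V_c}$, for $c\in[M]$, such that:

- $|\hat G|+\sum_c|\hat Y_c|\le\ell/\tau$;
- there is no $\xi\in H^k$ with $\xi|_{V_c}\in\hat Y_c$ for every $c$.

Since $\tau$ is at least a fixed positive power of $\ell$, the first condition leaves $\exp(O(\ell\log\ell/\tau))=\exp(o(\ell))$ candidates. The second can be checked by trying all $|H|^k=\exp(o(\ell))$ choices of $\xi$.

Let $\mathcal F$ be the family of Lemma 4 for $X=H^2$. An element of the universe consists of a probe $(u,v)$, a hash function $\varphi$, a template and a function $g\in\mathcal F$. A label $f$ covers this element exactly when the probe meets the slot of $f$ and one of the following holds:

**(C1)** $\varphi(\alpha_f(u))\notin\hat G$ and $g\big(\varphi(\alpha_f(u)),\varphi(\beta_f(v))\big)=c(f)$;

**(C2)** $\varphi(\alpha_f(u))\in\hat G$ and $\big(\varphi(r^f_i)\big)_{i\in V_{c(f)}}\notin\hat Y_{c(f)}$.

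The number of elements is at most
$$q^{2b}\,\ell^7\exp(o(\ell))\,|\mathcal F|\le\exp((1+\varepsilon)\ell).$$
The whole instance can be written down by enumeration in time $2^{O(\ell+N^{1-\sigma})}$.

### 4.3. The analysis

Fix a collection $L$ of at most $K\ell$ labels. Let $L(u,v)$ consist of its labels in the slots met by the probe $(u,v)$. Two labels *conflict* if their assignments differ on a common block.

Let $G(u,v)$ be the set of vectors $a$ for which there are conflicting labels $f,f'\in L(u,v)$ with
$$\alpha_f(u)=\alpha_{f'}(u)=a\qquad\text{and}\qquad\beta_f(v)=\beta_{f'}(v).$$
For each constraint $c$, let
$$Y_c(u,v)=\{r^f: f\in L(u,v),\ c(f)=c,\ \alpha_f(u)\in G(u,v)\}.$$

**Lemma 5.** *Some probe satisfies*
$$|L(u,v)|\le(1+\delta)M\ell\qquad\text{and}\qquad|G(u,v)|+\sum_c|Y_c(u,v)|\le\ell/\tau .$$

*Proof.* Choose the probe uniformly at random. Each slot is met with probability $M/K$, so $\mathbb E|L(u,v)|\le M\ell$. By Markov's inequality, the first bound holds with probability at least $\delta/(1+\delta)$. It suffices to show that the second holds with probability $1-o(1)$.

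We first estimate $G$. Fix a block $i$, a point $u$, and a line $\Lambda$ of direction $w_i$. If $i\in V_c$, the coset $v+E_c$ is the same for all $v\in\Lambda$. Hence, for each $a$, the set
$$\{f\in L(u,v): i\in V_{c(f)},\ \alpha_f(u)=a\}$$
does not depend on $v\in\Lambda$. Let $n_a$ be its size.

If two labels in this set differ on block $i$, their maps $\beta$ have different coefficients of $t^\Delta$ along $\Lambda$. So these maps agree on at most $\Delta$ points of $\Lambda$. For a random $v\in\Lambda$, the probability that $a$ enters $G(u,v)$ through a conflict on block $i$ is therefore at most
$$\min\{1,\ n_a^2\Delta/q\}\le n_a\sqrt{\Delta/q}.$$
Note that $\sum_an_a\le|L(u,v)|$ for every $v\in\Lambda$. Summing over $a$, averaging over $u$ and $\Lambda$, and summing over $i$, we get
$$\mathbb E|G(u,v)|\le kM\ell\sqrt{\Delta/q}\le\tau^3\ell/\sqrt q\le \ell/\tau^2.\tag{3}$$

We now estimate the sets $Y_c$. Put $\kappa=\lceil q/\tau^4\rceil\le q/2$, and define
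$$\Gamma_c=\{(t,a): t\in\mathbb F,\ a\in G(u+tw_c,v)\}.$$
By (3) and $\ell\le q^d$, we have $\mathbb E|\Gamma_c|\le\tau^3q^{d+1/2}$. On the other hand,
$$\binom{\kappa+d+1}{d+1}\ge\Big(\frac\kappa{d+1}\Big)^{d+1}\ge\frac{q^{d+3/4}}{(d+1)^{d+1}}.$$
Thus all $M$ sets $\Gamma_c$ satisfy the hypothesis of Lemma 3, except with probability $O(\tau^4q^{-1/4})=o(1)$.

Call $f\in L(u,v)$ *rich* if $\alpha_f(u')\in G(u',v)$ for more than $\kappa\Delta$ points $u'$ of the line $u+\mathbb Fw_{c(f)}$. Otherwise call it *poor*. When Lemma 3 applies to $\Gamma_c$, the rich labels of constraint $c$ have at most $2\kappa q^{d-1}$ distinct assignments. Since $q^d\le2^d\ell$, rich labels then contribute at most
$$2M\kappa q^{d-1}=O(\ell/\tau^3)$$
to $\sum_c|Y_c(u,v)|$.

For the poor labels, fix $c$, $v$ and a line $\lambda$ of direction $w_c$. The labels of constraint $c$ in $L(u,v)$, and their classification as rich or poor, are the same for all $u\in\lambda$. For a random $u\in\lambda$, a poor label satisfies $\alpha_f(u)\in G(u,v)$ with probability at most $\kappa\Delta/q$. The expected contribution of all poor labels is therefore at most
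$$M\ell\,\kappa\Delta/q=O(\ell/\tau^2).$$

By Markov's inequality, this contribution and $|G(u,v)|$ are each at most $\ell/(3\tau)$ with probability $1-o(1)$. Together with the bound for rich labels, this proves the lemma. □

**Lemma 6.** *For every $0<\varepsilon<1$ there is $0<\sigma<1/10$ with the following property. Let a 3CNF formula with $N$ clauses, $N$ sufficiently large, and an integer $\ell\in[\sqrt N,N]$ be given. In time $2^{O(\ell+N^{1-\sigma})}$ one can construct a positive integer $K\le\sqrt\ell$ and an SCP instance, with at most $\exp((1+\varepsilon)\ell)$ elements and at most $2^{N^{1-\sigma}}$ sets, such that:*

*(i) if the formula is satisfiable, there is a cover of size at most $K$;*

*(ii) if the formula is far, there is no cover of size at most $K\ell$.*

*Proof.* We use the instance of Section 4.2, whose size and construction time were bounded there.

(i) Let $x$ be a satisfying assignment, and let $x_i$ be its part on block $i$. Apply Fact 4 to the values $y_c=x|_{V_c}$ to obtain a map $A$, and to the values $y_i=x_i$ to obtain a map $B$. In each slot $(c,\lambda,W)$, choose the label $(x|_{V_c},A|_\lambda,B|_W)$.

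Consider any element. The $M$ chosen labels met by its probe all have $\alpha_f(u)=A(u)$ and $\beta_f(v)=B(v)$. If $\varphi(A(u))\notin\hat G$, the label of the constraint selected by $g$ satisfies (C1). Otherwise, put $\xi=(\varphi(x_i))_{i\in[k]}$. By the definition of a template, $\xi|_{V_c}\notin\hat Y_c$ for some $c$, and the label of this constraint satisfies (C2).

(ii) Let $L$ consist of at most $K\ell$ labels. We construct an element that $L$ does not cover. Take the probe $(u,v)$ of Lemma 5, and write $G=G(u,v)$ and $Y_c=Y_c(u,v)$. The vectors $\alpha_f(u)$, $\beta_f(v)$ and $r_i^f$, for $f\in L(u,v)$, number at most $(s+2)(1+\delta)M\ell\le\ell^2$. By Fact 5, choose $\varphi$ injective on them. Set
$$\hat G=\varphi(G),\qquad\hat Y_c=\{(\varphi(r_i))_{i\in V_c}: r\in Y_c\}.$$

These sets form a template. The size bound comes from Lemma 5. Suppose that some $\xi$ had $\xi|_{V_c}\in\hat Y_c$ for all $c$. By injectivity, the corresponding assignments in the sets $Y_c$ would agree on common blocks. They would then combine to satisfy all constraints, contrary to Fact 3.

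Next, let
$$\Pi=\Big\{\big((\varphi(\alpha_f(u)),\varphi(\beta_f(v))),\,c(f)\big): f\in L(u,v),\ \alpha_f(u)\notin G\Big\}.$$
Consider the labels that contribute to $\Pi$ with one given point of $H^2$. By injectivity, they have equal values $\alpha_f(u)\notin G$ and equal values $\beta_f(v)$. By the definition of $G$, no two of them conflict. Hence a single assignment satisfies all their constraints, and by Fact 3 there are at most $\delta M$ such constraints. Thus $\Pi$ is thin. Since $|\Pi|\le(1+\delta)M\ell$, some $g\in\mathcal F$ avoids it.

We have now specified an element. Labels of $L$ outside $L(u,v)$ do not cover it. Let $f\in L(u,v)$. If $\alpha_f(u)\in G$, then (C1) fails, and (C2) fails because $r^f\in Y_{c(f)}$. If $\alpha_f(u)\notin G$, then (C2) fails by injectivity, and (C1) fails because $g$ avoids $\Pi$. □

## 5. The main theorem

For large values of $h$ we also use the following result.

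**Theorem B** (Dinur and Steurer [5], building on Moshkovitz [16]). *For every fixed $\varepsilon>0$, SCP with universe $U$ has no polynomial time $(1-\varepsilon)\ln|U|$-approximation algorithm unless $\mathrm P=\mathrm{NP}$.*

**Theorem 1.** *Fix $\varepsilon,\gamma\in(0,1)$. Let $h=h(n)$ be an integer function, computable in time polynomial in $n$, with $\log n\le h\le n^{1-\gamma}$ for all large $n$. Let $\Phi=(h-\frac12\log n)\ln(n/h)$.*

*(a) On instances with $\mathrm{OPT}\le h$, the greedy tree has height at most $(1+o(1))\Phi$.*

*(b) Under SH, no polynomial time algorithm distinguishes instances with $\mathrm{OPT}\le h$ from instances with $\mathrm{OPT}>(1-\varepsilon)\Phi$. In particular, none finds a tree of height at most $(1-\varepsilon)\Phi$ for all large instances with $\mathrm{OPT}\le h$.*

*(c) If, in addition, $h$ is nondecreasing and $h\ge n^\gamma$ for all large $n$, the last conclusion of (b) already follows from $\mathrm P\ne\mathrm{NP}$.*

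*Proof.* (a) We have $h-\frac12\log n\ge h/2$, and both $h$ and $\ln(n/h)$ tend to infinity. The bound of Lemma 1 is therefore $(1+o(1))\Phi$.

(b) Suppose that a distinguishing algorithm exists. We use Lemma 6 with $\varepsilon/2$ in place of $\varepsilon$, and we let $\sigma$ be its constant. Given a large formula with $N$ clauses that is either satisfiable or far, we proceed as follows.

*Step 1:* Put $\nu=\lceil N^{1-\sigma}\rceil$, $n=2^\nu$ and $h=h(n)$. Define
$$y=\ln(n/h),\qquad h'=h-\sqrt\nu-1,\qquad\psi(x)=\min\{y,\ (h'-x)\ln2\}.$$
Note that $h\ge\nu$ and $\gamma\nu\ln2\le y\le\nu$.

*Step 2:* Start with $P_0=0$. For $j=1,2,\dots$, as long as $\psi(P_{j-1})\ge\nu^{2/3}$, apply Lemma 6 to the formula with
$$\ell_j=\big\lfloor\psi(P_{j-1})/(1+\varepsilon/2)\big\rfloor .$$
This gives an instance $I_j$, on a new universe $U_j$, and an integer $K_j$. Put $P_j=P_{j-1}+K_j$. Let $z$ be the number of instances produced.

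*Step 3:* If an element of some $I_j$ lies in no set, answer that the formula is far. Otherwise, build the DTP instance of Section 3 and run the distinguishing algorithm on it.

The calls in Step 2 are legitimate, because $\sigma<1/10$ gives $\sqrt N\le\ell_j\le\nu\le N$. Since $K_j\le\sqrt\nu$, we have $1\le z\le P_z\le h'$ and
$$|U_j|\le\exp(\psi(P_{j-1}))\le\min\{n/h,\ 2^{h-P_j-1}\}.$$
The first bound gives $\sum_j|U_j|\le n$. The integers $P_j$ are strictly increasing, so the second gives $\sum_{i\ge j}|U_i|\le2^{h-P_j}$. Hence (1) holds.

If the formula is satisfiable, Lemmas 6(i) and 2(i) show that the DTP instance is built and has $\mathrm{OPT}\le h$.

Suppose that the formula is far and the DTP instance is built. The function $\psi$ is nonincreasing, so Lemmas 6(ii) and 2(ii) give
$$\mathrm{OPT}+1\ \ge\ \sum_jK_j\ell_j\ \ge\ \frac{1-o(1)}{1+\varepsilon/2}\sum_jK_j\psi(P_{j-1})\ \ge\ \frac{1-o(1)}{1+\varepsilon/2}\int_0^{P_z}\psi(x)\,dx .$$
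The loop stopped because $\psi(P_z)<\nu^{2/3}\le y$. Hence $h'-P_z=O(\nu^{2/3})$, and the integral of $\psi$ from $P_z$ to $h'$ is $O(\nu^{4/3})$. Moreover,
$$\int_0^{h'}\psi(x)\,dx\ \ge\ h'y-\frac{y^2}{2\ln2}\ =\ \Big(h'-\frac12\log\frac nh\Big)y\ \ge\ \Phi-O(\nu^{3/2}).$$
Since $\Phi\ge hy/2=\Omega(\nu^2)$, we obtain $\mathrm{OPT}>(1-\varepsilon)\Phi$ for large $N$.

There are at most $n$ instances $I_j$, each with at most $n$ sets, so the DTP instance has at most $n^3$ tests. The whole procedure thus distinguishes satisfiable formulas from far ones in time $2^{O(N^{1-\sigma})}$. By Theorem A, this contradicts SH.

(c) Suppose that a polynomial time algorithm $\mathcal A$ finds such trees. Consider an SCP instance with a large universe $U_0$. Let $n$ be the least power of two, in the range where the hypotheses on $h$ hold, with $n/h(n)\ge|U_0|$. By minimality and monotonicity,
$$n^\gamma\le n/h(n)<2|U_0|.$$
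So $n$ is polynomial in $|U_0|$, and $h\ge n^\gamma\ge|U_0|^\gamma$.

For each positive integer $K\le|U_0|^{\gamma/2}$, apply Section 3 to $z=\lfloor(h-\log n)/K\rfloor=(1-o(1))h/K$ copies of the instance, with every $K_j=K$. Condition (1) holds because $z|U_0|\le n\le2^{h-zK}$. Run $\mathcal A$ within its time bound. If it returns a valid tree, keep the smallest of the $z$ covers given by Lemma 2(ii).

If the optimum $K^*$ of the SCP instance is at most $|U_0|^{\gamma/2}$, then the run with $K=K^*$ has $\mathrm{OPT}\le h$. It yields a cover of size at most
$$\frac{(1-\varepsilon)h\ln(2|U_0|)+1}{z}=(1-\varepsilon+o(1))K^*\ln|U_0| .$$

If $K^*>|U_0|^{\gamma/2}$, we use the greedy covering algorithm. It leaves at most $K^*$ elements uncovered after $\lceil K^*\ln(|U_0|/K^*)\rceil$ choices, so its cover has size at most $(1-\gamma/2+o(1))K^*\ln|U_0|$.

Returning the smallest of all these covers gives a ratio that Theorem B excludes unless $\mathrm P=\mathrm{NP}$. □
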